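# Gradient Scarcity with Deep Mean-Aggregation Networks: a Bound Independent of the Graph Size

Claude

*Autonomous unpublished manuscript*

**Résumé** – Lorsque les poids d'un graphe sont appris à partir de quelques étiquettes, un réseau peu profond ne supervise que les arêtes proches de celles-ci. Nous étudions les réseaux lipschitziens profonds à agrégation par moyenne, sur un graphe non orienté dont les poids valent au moins 1 et dont les boucles portent la moitié de chaque degré. À entrées et gain bornés, les $m$ plus grandes dérivées d'une prédiction d'un réseau à $k$ couches ont une somme en $O(\log^{3/2}(2km))$, quelle que soit la taille du graphe. Pour les réseaux lisses sans connexion résiduelle, l'hypergradient suit la même loi, à un facteur de conditionnement près. Enfin, une descente de gradient monotone de durée bornée ne modifie effectivement que peu d'arêtes.

**Abstract** – When edge weights are learned from a few labels, a shallow Graph Neural Network (GNN) supervises only the edges near those labels. We ask whether a large receptive field removes this *gradient scarcity*. We consider $k$-layer Lipschitz networks with mean aggregation, allowing signed weight matrices and skip connections. The graph is undirected, its weights are at least 1, and self-loops carry half of each degree. For bounded features and bounded Lipschitz gain, we prove that the $m$ largest derivatives of a prediction with respect to the edge weights sum to $O(\log^{3/2}(2km))$, whatever the size, degrees and spectral gap of the graph. For smooth networks without skip connections, the unrolled bilevel hypergradient obeys the same law, up to a conditioning factor. For any inner problem, consider gradient descent with sufficient decrease, a normalized loss, and step sizes summing to $T$. Up to an error $\varepsilon$ and logarithmic factors, no such network distinguishes its output from the initial graph with $T/\varepsilon^2$ edges modified. The law fails by a polynomial factor with directed weights, without self-loops, or with sum aggregation.

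## 1 Introduction

Graph learning for Semi-Supervised Learning adjusts the edge weights so that a classifier predicts the known labels well. Let $(V,E)$ be an undirected graph on $n$ nodes, $A$ a weighted adjacency matrix with self-loops, $d_i=\sum_jA_{ij}$ the degrees, and $P=D^{-1}A$ the mean aggregation operator, where $D=\mathrm{diag}(d_i)$. The features $X_i$ have Euclidean norm $|X_i|\le R$. We study the networks $Y(A)=X^{[k]}$, where $X^{[0]}=X$ and

$$X^{[l]}_i=\phi_l\big(X_i,(PX^{[0]})_i,\dots,(PX^{[l-1]})_i\big).\tag{1}$$

The map $\phi_l$ is shared by all nodes and satisfies

$$|\phi_l(z)-\phi_l(z')|\le c_{l*}|z_*-z'_*|+\sum_{l'<l}c_{ll'}|z_{l'}-z'_{l'}|,$$

where $*$ indexes the first argument. The *gain* is $\Lambda=\Lambda_k$, with $\Lambda_0=1$ and $\Lambda_l=c_{l*}+\sum_{l'<l}c_{ll'}\Lambda_{l'}$. It is the usual bound on the Lipschitz constant in the features.

For example, the layers $\phi(X^{[l-1]}W_1+PX^{[l-1]}W_2+\mathbf 1b^\top)$ with $\phi$ 1-Lipschitz take the form (1) after substitution, with $\Lambda=\prod_l(\|W_1^{[l]}\|+\|W_2^{[l]}\|)$. APPNP [8] and GCNII [3] also have this form when they propagate with $P$.

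In *edge refinement*, the graph has no isolated node and the admissible set $\mathcal A$ is given by

$$1\le A_e\le A_{\max}\quad(e\in E),\qquad A_{ii}=\sum_{j\ne i}A_{ij},$$

with zeros elsewhere and $A_{\max}\le\infty$. In *bilevel optimization*, an inner problem fits the network weights $W$ on labelled nodes $V_{tr}$. The outer problem minimizes over $\mathcal A$ the average loss $F_{out}$ of the trained network on labelled nodes $V_{out}$. Its gradient with respect to $(A_e)_{e\in E}$ is the *hypergradient*.

Ghanem, Vaiter and Keriven [9] proved that the hypergradient of a $k$-layer GNN vanishes on edges at least $k$ hops from the labels. They proposed a larger receptive field as a possible remedy. Their GNN theorem gives no information once $k$ exceeds the diameter. We therefore ask how much gradient the edges can receive at all.

**Remark:** rescaling the output rescales every gradient, so a normalization such as $\Lambda R$ is necessary. Adding one error per layer bounds the $\ell_1$ norm of the gradient by $2k\Lambda R$. This would leave room for supervision that grows in proportion to depth.

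**Contribution:** write $\|\cdot\|_{(m)}$ for the sum of the $m$ largest absolute entries of a vector, and set

$$B(m)=\log(2k_*)\sqrt{\log(2k_*m)},\qquad k_*=\min(k,\,4|E|A_{\max}).$$

Thus $B(m)\le\log^{3/2}(2km)$ on every graph. The symbol $\lesssim$ hides universal constants. We prove three results on $\mathcal A$.

- The gradient of any output coordinate of a network (1) satisfies $\|\cdot\|_{(m)}\lesssim\Lambda R\,B(m)$. Its $m$-th largest entry is therefore $\lesssim\Lambda R\,B(m)/m$ (Corollary 3.2).
- For smooth networks with 1-Lipschitz layers and no skip connections, the hypergradient obeys this law up to an explicit conditioning factor (Theorem 4.1).
- After gradient descent with sufficient decrease, initial loss at most 1 and total step size $T$, undoing all but the $m$ largest changes moves every prediction by $\lesssim\Lambda R\sqrt{T/m}\,B(m)$. This holds for any inner problem (Theorem 4.2).

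The models of [9], sum aggregation and Laplacian regularization, are not covered. For sum aggregation the law is false (Section 6).

## 2 Related work

Bilevel graph learning was developed in [6]. Gradient scarcity was identified for joint optimization in [5] and extended to the bilevel setting in [9]. These works explain it by the distance to the labels. Kim and Jang [12] observe that a substantial part of the gain of bilevel methods survives when the graph is frozen. Theorem 4.2 is consistent with this observation.

Stability theorems for GNNs [7, 11] control the Euclidean norm of the output over the whole graph, and their bounds grow at least linearly with depth. We know of no earlier bound on the gradient at a node that is both polylogarithmic in depth and independent of the graph size. Logarithmic bounds on sums of absolute currents are known in the linear setting of electrical flows [10, 16].

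Several ingredients of our proof are borrowed.

- Pairing an entropy-type dissipation with a variance bound appears in [1]. Its $L^p$ form is classical in Littlewood–Paley theory, see [4].
- The decrease of Dirichlet energy under activations is used in the study of oversmoothing [2].
- The functional of Section 3.3 is a variant of Peetre's $K$-functional, which Tartar [17] applied to nonlinear maps. The set where its minimizer differs from the signal is controlled as in the obstacle decompositions of [14, 18].
- We use an inequality of Sağlam [15] for the heat kernel.

The new step combines these tools to control the effect of changing the degrees, through arbitrarily many nonlinear layers and under a moving weight.

## 3 Gradient scarcity with deep GNNs

We first treat general weights.

**Theorem 3.1.** *Let $A$ be symmetric and nonnegative, with $A_{ii}\ge\gamma d_i>0$ for some $\gamma\in(0,\frac12]$. Let $s$ be symmetric with $|s_{ij}|\le1$, and put $A^\varepsilon_{ij}=A_{ij}\exp(\varepsilon s_{ij})$. Define*

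$$w=\frac{\sum_{i,j}A_{ij}|s_{ij}|}{\min_id_i},\qquad N=\frac{\sum_id_i}{\min\{A_{ij}:A_{ij}>0\}},\qquad \bar k=\min(k,N).$$

*For every network (1) and every node $u$,*

$$\limsup_{\varepsilon\to0}\frac{|Y(A^\varepsilon)_u-Y(A)_u|}{|\varepsilon|}\lesssim\frac{\Lambda R}{\gamma^2}\,\log(2\bar k)\sqrt{\log(2\bar k+w)}.$$

**Corollary 3.2.** *If $A,A'\in\mathcal A$ differ on at most $m$ edges, then*

$$\max_u|Y(A)_u-Y(A')_u|\lesssim\Lambda R\,B(m)\max_{e\in E}|A_e-A'_e|.$$

*Wherever $Y$ is differentiable, $\|\nabla(v\cdot Y_u)\|_{(m)}\lesssim\Lambda R\,B(m)$ for every unit vector $v$.*

*Proof.* On $\mathcal A$ we have $\gamma=\frac12$, $d_i\ge2$ and $N\le4|E|A_{\max}$. Take a direction $\dot A$ supported on $m$ edges with $|\dot A_e|\le1$. Including its effect on the loops, it corresponds to $|s_{ij}|\le1$ and $w\le2m$. Apply Theorem 3.1 along the segment $[A,A']$ for the first claim. Maximize over such directions for the second. □

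For bias-free ReLU networks with the normalization $D^{-1/2}AD^{-1/2}$ of [13], the signals $D^{-1/2}X^{[l]}$ follow (1). Theorem 3.1 then holds with the extra factor $(d_u/\min_i d_i)^{1/2}$.

The rest of this section proves Theorem 3.1. We split the derivative into an edge term and a degree term. The first is a product of two gradients, each of which is dissipated by averaging. The second contains only one difference operator and needs most of the work.

### 3.1 Expansion along a random path of layers

Mollifying the $\phi_l$ preserves the constants $c$, and finite-difference bounds pass to the limit. We may thus assume that the $\phi_l$ are $C^1$. A dot denotes the derivative at $\varepsilon=0$. Rescale $A$ so that $\min_i d_i=1$, and discard the components that do not contain $u$. The operator $P$ is self-adjoint for $\langle f,g\rangle=\sum_id_i\,f_i\cdot g_i$.

With zero features, layer $l$ outputs a vector $o^{[l]}$ that depends neither on the node nor on the graph. Replace $X^{[l]}$ by $(X^{[l]}-o^{[l]})/(\Lambda_lR)$, slightly increasing $c_{l*}$ if $\Lambda_l=0$. The new layer maps vanish at $0$. Their Lipschitz coefficients

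$$q_{l*}=c_{l*}/\Lambda_l,\qquad q_{ll'}=c_{ll'}\Lambda_{l'}/\Lambda_l$$

sum to one, so $|X^{[l]}_i|\le1$ for all $i,l$. Put $q_{0*}=1$.

Run a Markov chain on the layers, starting from $k$. From $l$, it moves to $l'$ with probability $q_{ll'}$ and stops with probability $q_{l*}$. Let $l_0>\dots>l_{\tau-1}$ be the layers visited after $k$, so that $\tau\le k$. Write $X_t=X^{[l_t]}$ and $\Delta_t=X_t-PX_t$.

**Lemma 3.3.** *Suppose that $\alpha_t(l),\beta_t(l)\in[0,1]$ satisfy $\alpha_t(l)\le q_{l*}+\sum_{l'}q_{ll'}\beta_t(l')$. For every interval $I$ of nonnegative integers,*

$$\mathbb E\sum_{t\in I,\ t<\tau}\big[\alpha_{t+1}(l_t)-\beta_t(l_t)\big]\le1.$$

*Proof.* Let $b_t=\mathbb E[\beta_t(l_t);\tau>t]$, which lies in $[0,\Pr(\tau>t)]$. The hypothesis gives $\mathbb E[\alpha_{t+1}(l_t);\tau>t]\le\Pr(\tau=t+1)+b_{t+1}$. Sum over $t\in I$. □

Differentiating (1) gives

$$\dot X^{[l]}=\sum_{l'}q_{ll'}J_{ll'}\big(P\dot X^{[l']}+\dot PX^{[l']}\big),$$

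where $J_{ll'}$ acts at each node by a matrix of norm at most 1. For a unit vector $v$, define $h_0=J_{kl_0}^\top(v\mathbf 1_u/d_u)$ and $h_{t+1}=J_{l_tl_{t+1}}^\top Ph_t$. Iterating, we obtain

$$v\cdot\dot X^{[k]}_u=\mathbb E\sum_{t<\tau}\langle h_t,\dot PX_t\rangle.$$

Let $\bar s_i=\sum_jP_{ij}s_{ij}$, so that $\dot P_{ij}=P_{ij}(s_{ij}-\bar s_i)$. For an edge $e=\{i,j\}$ with $i\ne j$, write $\nabla_ef=f_j-f_i$ and $f^+_e=\max(|f_i|,|f_j|)$. The symmetry of $A$ and $s$ gives

$$\langle h_t,\dot PX_t\rangle=\underbrace{-\sum_eA_es_e\,\nabla_eh_t\cdot\nabla_eX_t}_{\text{edge term}}+\underbrace{\langle\bar sh_t,\Delta_t\rangle}_{\text{degree term}}.\tag{2}$$

Set

$$t_1=\min(k,\lceil N^3\rceil),\qquad H=2+\log\big(t_1(1+w)\big),\qquad p=1+1/H\le\tfrac32.$$

Until Section 3.5, sums over $t$ run over $0\le t<\min(\tau,t_1)$. We will bound their contribution by a multiple of $\gamma^{-2}\sqrt H\log(2t_1)$. This has the required size because $t_1\le(2\bar k)^3$.

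We use the weights

$$\rho_t=P^t(\mathbf 1_u/d_u),\qquad g_t=\tfrac12(\rho_t+\rho_{t+1}),\qquad\psi_t=g_t^{\,p}.$$

They take values in $[0,1]$ and satisfy $\langle\psi_t,1\rangle\le\langle g_t,1\rangle=1$. Moreover $g_{t+1}=Pg_t$, $P\psi_t\ge\psi_{t+1}$ by Jensen's inequality, and $|h_t|\le\rho_t\le2g_t$. Distinguishing whether $g_t\ge\exp(-H)$ gives

$$g_t\le3\psi_t+\exp(-H),\qquad g_t^{2-p}\le8\psi_t+3\exp(-H).\tag{3}$$

### 3.2 Dissipation and the edge term

**Lemma 3.4.** *For $1<r\le2$, every vector-valued signal $f$ and every node $i$,*

$$(P|f|^r)_i-|(Pf)_i|^r\ge\tfrac\gamma2\,r(r-1)\sum_jP_{ij}\max(|f_i|,|f_j|)^{r-2}|f_j-f_i|^2,$$

*where terms with $f_i=f_j$ are zero.*

*Proof.* Write $P=\gamma I+(1-\gamma)Q$ with $Q$ stochastic. Then $(Pf)_i=\sum_jQ_{ij}(\gamma f_i+(1-\gamma)f_j)$. Apply Jensen's inequality to the sum over $j$. For each term, use that $|x|^r$ is $r(r-1)M^{r-2}$-strongly convex on the ball of radius $M$. □

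*Forward signals.* Let $v_t=\sum_eA_e\psi_{t,e}^+|\nabla_eX_t|^2$. Lemma 3.4 with $r=2$, together with $P\psi_t\ge\psi_{t+1}$ and $|X_t|\le1$, gives

$$\gamma v_t\le\langle\psi_{t+1},|X_t|^2\rangle-\langle\psi_t,|PX_t|^2\rangle+\langle\psi_t-\psi_{t+1},1\rangle.$$

We have $|X^{[l]}|^2\le q_{l*}+\sum_{l'}q_{ll'}|PX^{[l']}|^2$ pointwise, so Lemma 3.3 applies to the first two terms. The last term telescopes. Hence

$$\mathbb E\sum_tv_t\le2/\gamma.\tag{4}$$

*Backward signals.* Both $f_t=h_t$ and $f_t=g_t$ satisfy $|f_{t+1}|\le|Pf_t|$ and $\langle|f_0|^p,1\rangle\le1$. Summing Lemma 3.4 with $r=p$ over nodes and times gives

$$\sum_t\sum_eA_e(f^+_{t,e})^{p-2}|\nabla_ef_t|^2\le H/\gamma.\tag{5}$$

By (3), (4) and $t_1w\exp(-H)\le1$,

$$\mathbb E\sum_t\sum_eA_e|s_e|\,(h^+_{t,e})^{2-p}|\nabla_eX_t|^2\lesssim1/\gamma.$$

By Cauchy–Schwarz and (5), the edge terms contribute $\lesssim\sqrt H/\gamma$.

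Next let $\Gamma_t=\sum_eA_e|\nabla_e\psi_t|\,|\nabla_eX_t|$. Since $|\nabla_e\psi_t|\le p\,(g^+_{t,e})^{p-1}|\nabla_eg_t|$, Cauchy–Schwarz with (4) and (5) gives

$$\mathbb E\sum_t\Gamma_t\le3\sqrt H/\gamma.\tag{6}$$

### 3.3 A functional that decreases through the layers

For a weight $\psi\ge0$, let $\mu_\psi$ be the measure with masses $d_i\psi_i$, and let $\|f\|_\psi=\langle\psi,|f|\rangle$. For $\lambda>0$, define

$$\mathcal E_\psi(Z)=\sum_{e=\{i,j\}}A_e\min(\psi_i,\psi_j)|\nabla_eZ|^2,\qquad K^\lambda_\psi(f)=\min_Z\Big\{\|f-Z\|_\psi+\frac{\mathcal E_\psi(Z)}{2\lambda}\Big\}.$$

The functional $K_\psi^\lambda$ is 1-Lipschitz for $\|\cdot\|_\psi$. It is at most $\|f\|_\psi$ and at most $\mathcal E_\psi(f)/(2\lambda)$.

It is also compatible with the layers. If $\lambda=q_{l*}\lambda_*+\sum_{l'}q_{ll'}\lambda_{l'}$, then

$$K^\lambda_\psi(X^{[l]})\le q_{l*}K_\psi^{\lambda_*}(X^{[0]})+\sum_{l'}q_{ll'}K_\psi^{\lambda_{l'}}(PX^{[l']}).\tag{7}$$

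To prove this, apply $\phi_l$ at each node to the minimizers $Z_\iota$ on the right, where $\iota$ ranges over $*$ and the $l'$. Call the result $Z$. The fidelity term is bounded by the Lipschitz property. Since all nodes use the same $\phi_l$,

$$|\nabla_eZ|^2\le\Big(\sum_\iota q_{l\iota}|\nabla_eZ_\iota|\Big)^2\le\lambda\sum_\iota q_{l\iota}\frac{|\nabla_eZ_\iota|^2}{\lambda_\iota},$$

which bounds the energy term.

On the support of $\psi$, let $P_\psi$ be the Metropolis chain, with off-diagonal entries $P_{ij}\min(1,\psi_j/\psi_i)$. It is reversible for $\mu_\psi$, its diagonal is at least $\gamma$, and its Dirichlet form is $\mathcal E_\psi$. Directly from the definition,

$$\|Pf-P_\psi f\|_\psi\le\sum_eA_e|\nabla_e\psi|\,|\nabla_ef|.\tag{8}$$

**Lemma 3.5.** *For every signal $f$ and every $\lambda>0$,*

$$K^\lambda_\psi(f)-K^\lambda_\psi(P_\psi f)\ge\frac{\gamma\lambda}4\,\mu_\psi\{|f-P_\psi f|>2\lambda\}.$$

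*Proof.* Write $Q=P_\psi$ and $\mu=\mu_\psi$, and let $\|\cdot\|_2$ be the norm of $L^2(\mu)$. Let $Z$ be a minimizer for $f$, and put $y=f-Z$ and $\xi=(I-Q)Z/\lambda$. The optimality condition says that $|\xi|\le1$, with equality where $y\ne0$.

Let $\Omega=\{|Qy|>\lambda\}$. From $f-Qf=\lambda\xi+y-Qy$ we get

$$\mu\{|f-Qf|>2\lambda\}\le\mu\{y\neq0\}+\mu(\Omega)\le\|\xi\|_2^2+\mu(\Omega).$$

For the signal $Qf$, use the competitor $Z'=QZ+\frac{\gamma\lambda}2z$, where $z=\mathbf 1_\Omega\,Qy/|Qy|$. Its fidelity term is

$$\|Qy\|_\psi-\tfrac{\gamma\lambda}2\mu(\Omega)\le\|y\|_\psi-\tfrac{\gamma\lambda}2\mu(\Omega).$$

The spectrum of $Q$ lies in $[2\gamma-1,1]$. Therefore $\mathcal E_\psi(Z)-\mathcal E_\psi(QZ)\ge2\gamma\lambda^2\|\xi\|_2^2$ and $\mathcal E_\psi(z)\le2\mu(\Omega)$. Expanding the square,

$$\frac{\mathcal E_\psi(Z')-\mathcal E_\psi(Z)}{2\lambda}\le-\gamma\lambda\|\xi\|_2^2+\frac{\gamma\lambda}2\|\xi\|_2\sqrt{\mu(\Omega)}+\frac{\gamma^2\lambda}4\mu(\Omega).$$

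Now use $\|\xi\|_2\sqrt{\mu(\Omega)}\le\|\xi\|_2^2+\mu(\Omega)/4$ and $\gamma\le\frac12$. The total objective decreases by at least $\frac{\gamma\lambda}2\|\xi\|_2^2+\frac{\gamma\lambda}4\mu(\Omega)$. □

### 3.4 The degree term

We must compare the weights $\psi_t$ and $\psi_{t+1}$. Sağlam [15, Theorem 1.3] proved the following. If $S$ is symmetric with nonnegative entries and $x,y$ are nonnegative unit vectors, then

$$y^\top S^{t+2}x\ge(y^\top S^tx)^{1+2/t}\qquad(t\ge1).$$

Take $S=D^{1/2}PD^{-1/2}$ and coordinate vectors. Since $(S^t)_{iu}=\sqrt{d_id_u}\,\rho_t(i)$ and all degrees are at least 1, we get $\rho_{t+2}\ge\rho_t^{1+2/t}$. The function $x(1-\log x)$ is increasing on $[0,1]$, so

$$g_t-g_{t+1}\le\tfrac1t\,\rho_t\log(1/\rho_t)\le\tfrac2t\,g_t(1-\log g_t).$$

Convexity of $x^p$ then yields $\psi_{t+1}\ge\psi_t-\frac3t\psi_t(1-\log g_t)$. Put

$$M=2H\log(2t_1),\qquad\kappa_t=\min\Big(1,\frac{6(M+1)}{t+1}\Big),\qquad\zeta_t=\psi_t\mathbf 1\{g_t<\exp(-M)\}.$$

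For all $t\ge0$ we have

$$(1-\kappa_t)\psi_t\le\psi_{t+1}+\zeta_t,\qquad\langle\zeta_t,1\rangle\le\exp(-M/H)=(2t_1)^{-2}.$$

Fix $\lambda\in[1/t_1,1]$. Projection onto the unit ball shows that $K^\lambda_{\psi_{t+1}}(X_t)$ has a minimizer with $|Z|\le1$. Using it as a competitor for the weight $\psi_t$ gives

$$(1-\kappa_t)K^\lambda_{\psi_t}(X_t)\le K^\lambda_{\psi_{t+1}}(X_t)+(2+2/\lambda)\langle\zeta_t,1\rangle\le K^\lambda_{\psi_{t+1}}(X_t)+1/t_1.$$

Also $K^\lambda_{\psi_t}(X_t)\le v_t/(2\lambda)$. Let $\tilde\Delta_t=X_t-P_{\psi_t}X_t$ and $\theta_t(\lambda)=\mu_{\psi_t}\{|\tilde\Delta_t|>2\lambda\}$. Combining these bounds with Lemma 3.5 and (8),

$$\frac{\gamma\lambda}4\theta_t(\lambda)\le K^\lambda_{\psi_{t+1}}(X_t)-K^\lambda_{\psi_t}(PX_t)+\Gamma_t+\frac{\kappa_tv_t}{2\lambda}+\frac1{t_1}.$$

Set $\lambda_t=\sqrt H/(t+1)$, and sum over those $t$ with $\lambda_t\le\lambda$. By (7), Lemma 3.3 applies to the two $K$-terms. We obtain

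$$\frac{\gamma\lambda}4\,\mathbb E\sum_{t:\lambda_t\le\lambda}\theta_t(\lambda)\le2+\mathbb E\sum_t\Gamma_t+\mathbb E\sum_{t:\lambda_t\le\lambda}\frac{\kappa_tv_t}{2\lambda}.\tag{9}$$

Since $|\tilde\Delta_t|\le2$, we have $\|\tilde\Delta_t\|_{\psi_t}=2\int_0^1\theta_t(\lambda)\,d\lambda$. Bound $\theta_t$ by 1 for $\lambda<\lambda_t$. The remaining range lies in $[1/t_1,1]$, where we integrate (9):

$$\mathbb E\sum_t\|\tilde\Delta_t\|_{\psi_t}\le2\sum_{t<t_1}\lambda_t+\frac8\gamma\Big(2+\mathbb E\sum_t\Gamma_t\Big)\log t_1+\frac4\gamma\,\mathbb E\sum_t\frac{\kappa_tv_t}{\lambda_t}.$$

Now $\kappa_t/\lambda_t\lesssim\sqrt H\log(2t_1)$, and $\|\Delta_t\|_{\psi_t}\le\|\tilde\Delta_t\|_{\psi_t}+\Gamma_t$ by (8). With (4) and (6), this gives

$$\mathbb E\sum_t\|\Delta_t\|_{\psi_t}\lesssim\gamma^{-2}\sqrt H\log(2t_1).$$

Finally, (3) and $\langle|\bar s|,1\rangle\le w$ give

$$|\langle\bar sh_t,\Delta_t\rangle|\le6\|\Delta_t\|_{\psi_t}+4w\exp(-H).$$

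Summing over $t$ bounds the degree terms as required. This proves Theorem 3.1 when $k=t_1$.

### 3.5 Depth beyond the mixing time

Suppose that $k>t_1=\lceil N^3\rceil$. We may assume $n\ge2$. Sums now run over $t_1\le t<\tau$, and it suffices to bound their contribution by a multiple of $\gamma^{-1}\log N$.

Let $\psi$ be the constant $1/\sum_id_i$, so that $\mu_\psi$ is a probability measure and $P_\psi=P$. Let $\mathrm{sd}$ denote the standard deviation under $\mu_\psi$, and put $\delta=N^{-2}$. Joining nodes by paths gives $\mathrm{sd}(f)^2\le nN\,\mathcal E_\psi(f)$. We also have $n\le N$ and $P_{ii}\ge1/N$. Hence $\mathrm{sd}(Pf)\le(1-\delta)\,\mathrm{sd}(f)$, and $|h_t|\le\rho_t\le2\psi$ for $t\ge t_1$.

Lemmas 3.3 and 3.4 with $r=2$ give

$$\sum_t\sum_eA_e|\nabla_eh_t|^2\le\psi/\gamma,\qquad\mathbb E\sum_t\sum_eA_e|\nabla_eX_t|^2\le1/(\gamma\psi).$$

So the edge terms contribute at most $1/\gamma$. The degree terms contribute at most $2\,\mathbb E\sum_t\|\Delta_t\|_\psi$.

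Define $\sigma_l=q_{l*}+(1-\delta)\sum_{l'}q_{ll'}\sigma_{l'}\in(0,1]$. Writing the variance as an average over pairs of nodes, induction gives $\mathrm{sd}(X^{[l]})\le\sigma_l$. Lemma 3.3 gives $\mathbb E\sum_t\delta\sigma_{l_t}\le1$.

For $r>0$, inequality (7) lets us apply Lemma 3.3 to

$$\alpha(l)=K_\psi^{r\sigma_l}(X^{[l]}),\qquad\beta(l)=K_\psi^{r(1-\delta)\sigma_l}(PX^{[l]}).$$

We have $K_\psi^{(1-\delta)\lambda}\le K_\psi^\lambda/(1-\delta)$, and a constant competitor shows $K_\psi^\lambda\le\mathrm{sd}$. Thus $\beta(l)\le K_\psi^{r\sigma_l}(PX^{[l]})+\delta\sigma_l$. Lemma 3.5 now yields

$$\mathbb E\sum_t\sigma_{l_t}\,\mu_\psi\{|\Delta_t|>2r\sigma_{l_t}\}\le\frac8{\gamma r}.$$

Integrate this over $r\in[\delta,1/\delta]$. For $r<\delta$, bound the measure by 1. For $r>1/\delta$, Chebyshev's inequality bounds it by $r^{-2}$. Altogether,

$$\mathbb E\sum_t\|\Delta_t\|_\psi\le4+\frac{32}\gamma\log(1/\delta).$$

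This completes the proof of Theorem 3.1. □

## 4 Hypergradient scarcity with bilevel optimization

We now let the network weights depend on the graph. Consider $X^{[l]}=\phi_l(PX^{[l-1]};W)$ with $C^2$ layers. The loss $\ell$ is $C^2$, with gradient and Hessian of norm at most 1. The inner objective $F_{in}$ is the average loss on $V_{tr}$, plus an optional $C^2$ penalty on $W$. We unroll

$$W_{t+1}=W_t-\eta\nabla_WF_{in}(W_t,A),\qquad0\le t<\tau_{in},$$

with $W_0$ independent of $A$. Assume that at each iterate:

- every $\phi_l$ is 1-Lipschitz in its input;
- $\|\partial_WX^{[l]}_i\|\le a$ for all $l,i$;
- the differential $D\phi_l$ in the input and $W$ is $b_l$-Lipschitz in the input;
- the average of $|\nabla\ell|$ over $V_{tr}$ is at most $\varrho$.

Set $b=\sum_lb_l$ and

$$\omega=\eta\sum_{t<\tau_{in}}\Big\|\prod_{t<t'<\tau_{in}}\big(I-\eta\nabla_W^2F_{in}(W_{t'},A)\big)\Big\|,\qquad\chi=1+\omega a\big(a+\varrho b(a+1)\big),$$

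where later iterates stand on the left in the product.

**Theorem 4.1.** *Under these assumptions, for $A\in\mathcal A$ and every $m\ge1$,*

$$\|\nabla F_{out}(A)\|_{(m)}\lesssim\chi R\,B(m).$$

*Proof.* By a limiting argument, assume that $b>0$ and that the bound $a$ is strict. Fix a direction $\dot A$ supported on $m$ edges with $|\dot A_e|\le1$. At fixed $W$, Corollary 3.2 gives $|\dot Y_i|\lesssim RB(m)$.

For a unit vector $\nu$, let $U^{[l]}=\partial_WX^{[l]}\nu$. Put $\epsilon=1/(b(a+1))$, and let $\Pi$ be the projection onto the ball of radius $\epsilon a$. Near $A$, the pairs $(X^{[l]},\epsilon U^{[l]})$ form a network (1) with input $(X,0)$ and layers

$$(x,z)\mapsto\big(\phi_l(x),\ D\phi_l(x)[\Pi z,\epsilon\nu]\big).$$

Each such layer is $(1+b_l/b)$-Lipschitz, so the gain is at most 3. Corollary 3.2 gives $|\dot U^{[k]}_i|\lesssim b(a+1)RB(m)$. By the chain rule,

$$|\partial_A\nabla_WF_{in}[\dot A]|\lesssim\big(a+\varrho b(a+1)\big)RB(m).$$

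The derivative of the iterates satisfies

$$\dot W_{t+1}=(I-\eta\nabla_W^2F_{in})\dot W_t-\eta\,\partial_A\nabla_WF_{in}[\dot A],\qquad\dot W_0=0.$$

Hence $|\dot W_{\tau_{in}}|\lesssim\omega(a+\varrho b(a+1))RB(m)$. Conclude from $|\dot F_{out}|\lesssim RB(m)+a|\dot W_{\tau_{in}}|$. □

The factor $\chi$ can grow with the number of nonlinear or trained layers. Layers that only propagate do not increase $a$ or $b$. Three cases are worth noting.

- For joint optimization, take $\tau_{in}=0$, so $\chi=1$.
- If the inner Hessians lie between $\mu I$ and $I/\eta$, then $\omega\le1/\mu$.
- Suppose that $\ell$ is convex, there is no penalty, $\eta\le a^{-2}$, and the inner loop is warm-started at weights that minimize every training loss. Then $\varrho=0$ and $\chi\le1+\tau_{in}$, at any depth.

The next result describes the outcome of training. Its first part needs no assumption on the inner problem.

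**Theorem 4.2.** *Let $A^0,A^1,\dots,\widehat A$ be a finite sequence in $\mathcal A$, with step sizes $\eta_t>0$ summing to $T$. Obtain $\widehat A^{(m)}$ from $A^0$ by applying only the $m$ largest entries of $\widehat A-A^0$ on $E$, in absolute value. Let $\mathrm{err}(m)$ be the supremum of $|Y(\widehat A)_u-Y(\widehat A^{(m)})_u|$ over all nodes, features and networks (1) with depth at most $k$ and $\Lambda R\le1$.*

*(a) Suppose that $F_{out}\ge0$, $F_{out}(A^0)\le1$, and*

$$F_{out}(A^{t+1})\le F_{out}(A^t)-\frac{\|A^{t+1}-A^t\|_2^2}{2\eta_t},$$

*with the norm taken over $E$. Then $\mathrm{err}(m)\lesssim\sqrt{T/m}\;B(m)$.*

*(b) Suppose that $|\widehat A_e-A^0_e|\le\sum_t\eta_t|\partial_eF_{out}(A^t)|$ for every edge, and that $\|\nabla F_{out}(A^t)\|_{(i)}\le\chi'B(i)$ for all $t,i$. Then $\mathrm{err}(m)\lesssim\chi'\,T\,B(m)^2/m$.*

*Proof.* Let $x_1\ge x_2\ge\cdots$ be the sorted values $|\widehat A_e-A_e^0|$, padded with zeros. In case (a), Cauchy–Schwarz gives $\|\widehat A-A^0\|_2^2\le2T$, so $x_i\le\sqrt{2T/i}$. In case (b), $x_i\le\chi'TB(i)/i$.

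Undo the changes of rank above $m$ in blocks, the $r$-th block consisting of the ranks in $(2^rm,2^{r+1}m]$. Every intermediate graph lies in $\mathcal A$. By Corollary 3.2,

$$\mathrm{err}(m)\lesssim\sum_{r\ge0}x_{2^rm}\,B(2^rm).$$

Since $B(2^rm)\le\sqrt{1+r}\,B(m)$, both bounds follow. □

Projected gradient descent on a smooth objective satisfies the decrease condition in (a) when its steps are chosen by backtracking. It satisfies the first condition in (b) for any steps, and Theorem 4.1 supplies the second. Under (a), accuracy $\varepsilon$ is reached with

$$m\lesssim(1+T/\varepsilon^2)\log^3(2k+T/\varepsilon^2)$$

edges, however large the graph and however many labels are used. The same edges work for all networks, including the trained one. The network weights are held fixed in this comparison.

The proof of (a) also applies, with $T=1/\mu$, to any $\widehat A$ with $F_{out}(\widehat A)+\frac\mu2\|\widehat A-A^0\|_2^2\le1$. This covers penalized problems whatever the optimizer. The theorem gives no useful bound for unpenalized Adam, used in [9], which rescales small coordinates.

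## 5 Alleviating hypergradient scarcity

Our results distinguish the three remedies of [9] and suggest a fourth.

— *Generalized edge refinement.* The bound $B(m)\le\log^{3/2}(2km)$ holds on every graph. Adding edges of weight at least 1 can change which edges are supervised, but the same law applies to the denser graph.

— *Graph regularization.* A log-degree penalty has derivative proportional to $1/d_i+1/d_j$ on every edge $\{i,j\}$. It escapes the law, through a term that does not involve the labels.

— *Latent graph learning.* A shared parameter can move all edges at once, so Theorem 4.2 does not constrain it. Corollary 3.2 then helps generalization. Fix a network with $\Lambda R\le1$ and a 1-Lipschitz loss with values in $[0,1]$, and draw $V_{out}$ independently and uniformly. Suppose that the model's graphs lie in $\mathcal A$ and are covered by $\mathcal N$ sup-norm balls of radius $\varepsilon/B(|E|)$. Hoeffding's inequality and a union bound show that, with probability $1-\delta$, the generalization gap is uniformly $\lesssim\varepsilon+\sqrt{\log(2\mathcal N/\delta)/|V_{out}|}$.

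— *Untying the two orientations.* The cancellation in (2) requires $s_{ij}=s_{ji}$. Learning $A_{ij}$ and $A_{ji}$ separately removes it, and the gradient can then be polynomially larger, as we show next.

## 6 Examples

We test the theorems on explicit instances, all with $\Lambda R\le1$. No numerical experiments were run.

### 6.1 Lower bounds within the assumptions

**Proposition 6.1.** *(i) For every $k$, there is a graph in $\mathcal A$ with $m=2^{k+1}-2$ edges and a $k$-layer network whose gradient at one node has $\ell_1$ norm at least $\sqrt k/288$, which is of order $\sqrt{\log m}$.*

*(ii) For $0<T\le2m$, one gradient step of size $T$ can produce $\mathrm{err}(m)\ge T/(64m)$, with $k=1$.*

*Proof.* (i) Take the complete binary tree of depth $k$ with unit edge weights, and $Y=P^kX$. A node at level $h$ is a word $y_1\cdots y_h$ of signs. Let $\dot A_e$ be the last sign of the child endpoint of $e$, and define

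$$f(y_1\cdots y_h)=\sum_{r\le h}y_r\big(1-2^{-(h-r+1)}\big).$$

One checks that $Pf=f$ away from the leaves. At the root, $\dot Pf=\frac14$. At any other internal node,

$$\dot Pf=\tfrac16\Big(1-y_h\sum_{r\le h}y_r2^{-(h-r+1)}\Big),$$

whose average over a level is $\frac1{12}$. The walk $Z_t$ started at the root is uniform within each level. So the derivative of $(P^kf)_{\rm root}$ is at least $k/12$.

The process $f(Z_t)$, $t\le k$, is a martingale with increments bounded by 1, so $\mathbb Ef(Z_k)^4\le3k^2$. For any function $\varphi$, the derivative of $\mathbb E\varphi(Z_k)$ equals $\mathbb E[\varphi(Z_k)\Sigma]$. Here $\Sigma=\sum_{t<k}(s_{Z_tZ_{t+1}}-\bar s_{Z_t})$ satisfies $\mathbb E\Sigma^2\le k$.

Clip $f$ at $\pm M$, with $M=12\sqrt k$. This changes $f$ by at most $f^2/(4M)$, hence changes the derivative by at most $\sqrt3\,k/48\le k/24$. Take $X$ to be the clipped function divided by $M$.

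(ii) Take $2m$ disjoint paths on three nodes, with features $-1,0,1$ and edge weights $2$. Let $Y=PX$, let $V_{out}$ be the centres, and use the loss $\frac12(Y_u-1)^2$. At a centre, $Y_u=(A_+-A_-)/(2(A_++A_-))$. The step gives $A_\pm=2\pm T/(16m)$, so $Y_u=T/(64m)$. Any change to only $m$ edges leaves some centre with output $0$. □

Thus $B(m)$ must grow with $m$, and Theorem 4.2(b) is sharp up to logarithms.

### 6.2 Failure outside the assumptions

Take the cycle $\mathbb Z/n\mathbb Z$ with unit edge weights, $n\ge8$ even, and $k=n^2$. Put $\vartheta=2\pi/n$, and let $X_i=\sin(\vartheta i)$ unless stated otherwise. A bound as in Theorem 3.1 would be $O(\log^{3/2}n)$. In each case below, the derivative of $Y_0$ is at least a constant times $n$ in absolute value.

*Directed weights.* Use loops of weight 2, $A_{i,i\pm1}=1\pm\varepsilon$, and $Y=P^kX$. The Fourier mode of frequency $\vartheta$ has eigenvalue $\cos^2(\vartheta/2)+\sqrt{-1}\,\frac\varepsilon2\sin\vartheta$. Hence

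$$\dot Y_0=\tfrac k2\sin\vartheta\,\cos^{2k-2}(\vartheta/2).$$

*No self-loops.* Let $X^{[l]}=\phi_l(PX^{[l-1]})$, where $\phi_l$ is scalar, $C^1$ and 1-Lipschitz. At each of the finitely many values $x$ taken by $PX^{[l-1]}$, require $\phi_l(x)=(1-1/k)x$ and $\phi_l'(x)=-1$. This is possible because $1-1/k<1$. Then $X^{[l]}=\beta^lX$ with $\beta=(1-1/k)\cos\vartheta$.

For the symmetric direction $\dot A_{i,i+1}=(-1)^i$, we have $(\dot PX)_i=(-1)^i\sin\vartheta\cos(\vartheta i)$. This signal is an eigenvector of $-P$ with eigenvalue $\cos\vartheta$. Therefore

$$|\dot Y_0|=\sin\vartheta\sum_{l<k}\beta^l\cos^{k-1-l}\vartheta\ge k\beta^k\sin\vartheta.$$

*Sum aggregation.* Use loops of weight 2, constant features and $Y=(A/4)^k\mathbf 1$. Multiplying all weights by $1+\varepsilon$ gives $\dot Y_0=k$.

## 7 Conclusion

For mean-aggregation networks with bounded gain and features, on undirected graphs with self-loops and weights bounded below, a large receptive field adds little supervision. The $m$ best supervised edges receive a total gradient that is polylogarithmic in $m$ and in the depth, on a graph of any size. As a consequence, gradient descent with sufficient decrease effectively modifies a number of edges nearly proportional to its total step size, whatever the inner problem. Two questions remain open. Our lower bound on $B(m)$ is $\sqrt{\log m}$, and we do not know whether any dependence on depth is needed. We also do not know what replaces Theorem 4.2 for optimizers that normalize each coordinate.
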